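# Discrete Distribution Estimation under Interactive Local Privacy: Exact Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary data, Warner's randomized response is the optimal locally private mechanism at every privacy level and for every loss. For larger alphabets, exact results concern mainly non-interactive mechanisms on a fixed alphabet. This paper finds the minimax risk on growing alphabets, with its leading constant, over all locally private protocols, including fully interactive ones. With $k$ symbols and $n$ users, we treat a class of $f$-divergences containing KL, Hellinger and $\chi^2$ when $n\gg k^2$, and every $\ell_u^u$ loss with $u>1$ when $\log k\ll n\ll k^2$. In both regimes, and at every privacy level, one new family of mechanisms attains the optimum in at most three rounds.

## 1. Introduction

A service that collects statistics under local differential privacy never sees its users' data, only randomized reports. It pays for this protection in sample size. The number of users is rarely under its control, so even a constant factor can decide whether a statistic is worth collecting.

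Such a service need not fix its questions in advance. It can adapt them to earlier reports, and it can return to a user whose privacy budget is not spent. The real price of local privacy is therefore the best risk over all interactive protocols.

**Exact optimality.** Kairouz, Bonawitz and Ramage (2016, Theorem 2) proved that Warner's (1965) mechanism is minimax for binary alphabets, whatever the loss and the privacy level. For $k$-ary alphabets they obtained optimality up to constants in certain privacy regimes. Their binary argument uses a mechanism that dominates all others, and none exists for $k\ge3$ (see Nam, Park and Lee, 2026). We show that on large alphabets one family of mechanisms is nevertheless asymptotically optimal for whole classes of losses, against arbitrary interaction.

**Contributions.**

1. We compute the least noise level $H(q)$ at which the symbols in a large set of total probability $q$ can be measured simultaneously. A mechanism that we call *focused randomized response* (F-RR) attains it (Section 3).
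2. For $k\to\infty$ and $n\gg k^2$, the minimax $f$-divergence risk is asymptotic to $B_fH(0)\,k/\sqrt n$, where $B_f$ depends only on $f$. Two rounds suffice (Section 4).
3. For $\log k\ll n\ll k^2$, the minimax $\ell_u^u$ risk is asymptotic to $\max_q(1-q)H(q)^{u-1}\cdot(\log(k^2/n)/n)^{(u-1)/2}$. Three rounds suffice (Section 5).

**Related work.** Duchi, Jordan and Wainwright (2013) began the minimax study of this problem. Wang et al. (2016) and Ye and Barg (2018) introduced subset selection. The closest result to ours is that of Ye and Barg (2019): for fixed $k$ and $n\to\infty$, subset selection has the best constant among non-interactive mechanisms under $\ell_u^u$ loss, $1\le u\le2$. Park, Nam and Lee (2024), Pan (2026), and Nam, Park and Lee (2026) give further exact results without interaction. Pastore and Gastpar (2021) study $f$-divergence losses for a fixed channel.

For $n\ll k^2$, Bassily (2019) bounded the squared error by $O(\sqrt{\log k/n})$, against a lower bound of order $n^{-1/2}$. A similar logarithm appears in the bounds of Acharya et al. (2021) for sparse distributions. Duchi and Rogers (2019) and Acharya et al. (2023) prove lower bounds for fully interactive protocols, up to constant factors. For binary inputs, randomized response stays optimal under interaction (Kairouz, Oh and Viswanath, 2015). We know of no earlier determination of the interactive constant in either of our regimes.

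Several of our tools are borrowed. F-RR is a staircase mechanism in the sense of Kairouz, Oh and Viswanath (2014), and it extends the optimized unary encoding of Wang et al. (2017). Localizing first and refining afterwards is a familiar design (Chen, Kairouz and Özgür, 2021; Steinberger, 2024). The scalar Bayes problem and the threshold level follow Donoho and Johnstone (1994). The lower bounds use locally quadratic likelihoods (Le Cam and Yang, 2000) and the change of measure from channel coding converses (Verdú and Han, 1994).

## 2. Preliminaries

Throughout, $\varepsilon>0$ is fixed, $\lambda=e^\varepsilon$, and constants may depend on $\varepsilon$. We write $\mathbb S^k$ for the probability simplex, $e_x$ for the point mass at $x$, and $p(S)=\sum_{x\in S}p_x$. The variable $Z$ is standard normal.

### 2.1 Locally private protocols

We use the fully interactive model (Joseph et al., 2019). A protocol draws a public seed and runs for any finite number of steps. At each step the server selects a user on the basis of the transcript so far, which includes the seed. That user publishes a message from a countable set, computed from her symbol, her private coins and the transcript. Users may be selected repeatedly.

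The protocol is *$\varepsilon$-locally private* if, for every seed, changing one user's symbol changes the probability of each transcript by a factor of at most $\lambda$.

Let $\mathbb P_p$ be the law of the transcript when the symbols are i.i.d. from $p$. Given the seed and symbols $x_1,\dots,x_n$, the probability of the first $\tau$ messages factors as $\prod_j\phi_{j,\tau}(x_j)$. For a base distribution $p$, put
$$r_{j,\tau}(x)=\frac{\phi_{j,\tau}(x)}{\sum_{x'}p_{x'}\phi_{j,\tau}(x')},\qquad r_{j,\tau}(z)=\sum_xz_x\,r_{j,\tau}(x)\quad(z\in\mathbb R^k).$$
We drop $\tau$ at the last step. Three facts follow.

- The likelihood ratio of $\mathbb P_{p'}$ to $\mathbb P_p$ after $\tau$ steps is $\prod_jr_{j,\tau}(p')$.
- Privacy gives $r_{j,\tau}(x)\le\lambda r_{j,\tau}(x')$. Since $r_{j,\tau}(p)=1$, all these values lie in $[1/\lambda,\lambda]$.
- Each $r_{j,\tau}(x)$ is the likelihood ratio obtained by fixing user $j$'s symbol to $x$, so it is a $\mathbb P_p$-martingale started at 1. Only the selected user's martingales move at any step.

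In particular, the martingales of different users are orthogonal. If $z$ is a difference of two distributions, then
$$\mathbb E_p\Big(\sum_jr_j(z)\Big)^2\le\lambda^2n.\tag{1}$$

### 2.2 Private distribution estimation

The minimax risk for a loss $\mathcal L$ is
$$R_{\mathcal L}(k,n)=\inf\ \sup_{p\in\mathbb S^k}\mathbb E_p\,\mathcal L(p,\hat p),$$
where the infimum runs over all $\varepsilon$-locally private protocols and all estimators $\hat p\in\mathbb S^k$.

We study $\ell_u^u(p,\hat p)=\sum_x|p_x-\hat p_x|^u$ and the divergences
$$D_f(p\|\hat p)=\sum_x\ell(p_x,\hat p_x),\qquad\ell(t,a)=af(t/a).$$
Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, convex, positive away from 1, and satisfies $f(z)\le C_f(z-1)^2$. Examples are KL, with $f(z)=z\log z-z+1$, squared Hellinger, $\chi^2$ and Jensen–Shannon. For admissible $f$, the function $\ell(t,\cdot)$ is convex and $\ell(t,a)\le C_f(t-a)^2/a$.

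## 3. Focused Randomized Response

### 3.1 The noise profile

For $q\in[0,1]$, let $c_1=1-q+q\lambda$ and $c_0=1-q+q/\lambda$. Define
$$H(q)=\begin{cases}\dfrac{\sqrt{c_1}+\sqrt{c_0}}{\sinh\varepsilon}&\text{if }c_1\ge\dfrac{(\lambda-1)^2}{\lambda+1},\\[3mm]\dfrac{\sqrt{c_1}+\sqrt{\lambda+1}}{\lambda-1}&\text{otherwise,}\end{cases}\qquad I(q)=H(q)^{-2}.\tag{2}$$
Also define
$$D_1=\frac1{H(q)\sqrt{c_1}},\qquad D_0=-\min\Big\{\frac1{H(q)\sqrt{c_0}},\ \frac{\lambda-1}{\lambda c_0}\Big\},$$
$$m_i=1+(1-q)D_i,\qquad v_i=1-qD_i,\qquad a_1=v_1,\qquad a_0=v_0/\lambda.$$

**Proposition 1.** *The function $H$ is continuous and strictly increasing. For each $q$ there is $\kappa\in[0,\lambda]$ such that*
$$(m-a)(\lambda a-m)\le I(q)+\kappa(m-v)\tag{3}$$
*whenever $a>0$, $m,v\in[a,\lambda a]$ and $qm+(1-q)v=1$. Both triples $(a_i,m_i,v_i)$ meet these constraints and give equality.*

**Proof.** See Supplementary Section A. ∎

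### 3.2 Encoding and decoding

The mechanism F-RR$(S,q)$ is specified by a focus set $S\subseteq[k]$ and a nominal mass $q$. It reports a branch $i\in\{0,1\}$ and bits $y\in\{0,1\}^S$.

Choose probabilities $\omega_0+\omega_1=1$ with $\omega_0D_0+\omega_1D_1=0$. Let $\nu$ be the law under which branch $i$ has probability $\omega_i$ and the bits are then independent with mean $(m_i-a_i)/((\lambda-1)a_i)$. Set
$$Q(i,y\mid x)=\nu(i,y)\cdot\begin{cases}a_i\lambda^{y_x}&x\in S,\\ v_i&x\notin S.\end{cases}$$
Symbols outside the focus thus sit at the bottom of the permitted likelihood range in one branch and at the top in the other. For $S=[k]$ and $q=1$, the bits are those of optimized unary encoding.

For $x\in S$, the *empirical estimate* of $p_x$ is the average over reports of
$$g_x=(a_i\lambda^{y_x}-m_i)/I(q).$$

**Proposition 2.** *F-RR$(S,q)$ is $\varepsilon$-locally private. Uniformly in $S$, $q$, $p$ and $x\in S$, the variable $g_x$ is bounded, $\mathbb E_pg_x=p_x$, and*
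$$\operatorname{Var}_pg_x=H(q)^2+\kappa'\,(p(S)-q)+O(p_x),$$
*where $\kappa'=\kappa'(q)$ is nonnegative and bounded.*

**Proof.** See Supplementary Section B. ∎

### 3.3 A matching converse

A transcript and a base distribution define a seminorm on $\mathbb R^k$, and with it the *spread* of a distribution $w$:
$$\|z\|^2=\frac1n\sum_jr_j(z)^2,\qquad\operatorname{spr}(w)=\sum_xw_x\|e_x-w\|^2.$$
The spread measures the information per user available for telling the symbols of $w$ apart.

**Proposition 3.** *Fix $q\in[0,1)$ and $c>0$. For every $\varepsilon$-locally private protocol and all $p,\mu\in\mathbb S^k$,*
$$\mathbb E_p\sup_w\big(\operatorname{spr}(w)-I(q)\big)_+\le\frac{\lambda^2}{c(1-q)\sqrt n},$$
*where the supremum is over $w\in\mathbb S^k$ with $qw\le p$ and $cw\le\mu$ coordinatewise.*

**Proof.** See Supplementary Section C. ∎

Because the supremum is inside the expectation, $w$ may be chosen after the protocol has ended. We will take it to be uniform on the symbols where the protocol did best.

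## 4. Well-Sampled Alphabets

For a finitely supported prior $\pi$ on $(0,\infty)$, let
$$b(\pi)=\inf_\delta\mathbb E\,\ell\big(T,\delta(T+Z)\big),\qquad T\sim\pi,$$
and put $B_f=\sup_\pi b(\pi)$. This constant involves neither the alphabet nor privacy. It is finite, as the rule $\delta(y)=\max(y,1)$ shows, and any two-point prior shows that it is positive.

**Theorem 4.** *Let $f$ be admissible and $\varepsilon>0$. If $k\to\infty$ and $n/k^2\to\infty$, then*
$$R_{D_f}(k,n)=(1+o(1))\,B_f\,H(0)\,\frac k{\sqrt n},\qquad H(0)=\begin{cases}2/\sinh\varepsilon&e^\varepsilon\le3,\\[1mm]\dfrac{1+\sqrt{1+e^\varepsilon}}{e^\varepsilon-1}&e^\varepsilon\ge3.\end{cases}$$
*For every such $f$, the bound is attained by a round of F-RR$([k],1)$ followed by a round of F-RR$(S,0)$, with each user reporting once.*

**Proof sketch.** Symbols with probability of order $n^{-1/2}$ dominate the loss. The first round locates them. Their total mass vanishes, so the second round measures them at noise level $H(0)$.

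For the lower bound, the usual step of revealing all other coordinates gives away too much: Warner's mechanism on the indicator of the rare set would then appear to measure every rare symbol at once. We instead hide a small Gaussian perturbation in each coordinate. The information about one coordinate becomes a Schur complement, and Proposition 3 bounds it for almost every coordinate. A stopping argument completes the comparison with a single Gaussian observation. The full proof is in Supplementary Section D.

## 5. Undersampled Alphabets

When $n\ll k^2$, the main source of error is the probability carried by symbols that cannot be told from absent ones.

**Theorem 5.** *Let $u>1$ and $\varepsilon>0$. If $n/k^2\to0$ and $(\log k)/n\to0$, then*
$$R_{\ell_u^u}(k,n)=(1+o(1))\,C_u\left(\frac{\log(k^2/n)}n\right)^{(u-1)/2},\qquad C_u=\max_{0\le q\le1}(1-q)H(q)^{u-1}.$$
*The bound is attained by three rounds, using F-RR$([k],1)$, Warner's mechanism and F-RR$(S,q)$, with each user reporting once.*

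**Proof sketch.** Let $h=\sqrt{\log(k^2/n)/n}$. In a focus set of mass $q$, F-RR detects the symbols whose probability exceeds $H(q)h$. The server ranks symbols by a rough estimate and enlarges the focus set for as long as its members stay detectable. This leaves mass $1-q$ in pieces of size at most about $H(q)h$.

Conversely, Proposition 3 shows that no protocol finds a fraction $q$ of randomly placed symbols of slightly smaller probability. The full proof is in Supplementary Section E.

**Squared error.** For $u=2$, Theorem 5 gives the risk $C_2\sqrt{\log(k^2/n)/n}$. In this regime the bounds quoted by Kairouz, Bonawitz and Ramage (2016, Proposition 1) are of order $n^{-1/2}$ and $\min(1,k/n)$. We have $C_2=H(0)$ exactly when $e^\varepsilon\le5+2\sqrt5$ (Supplementary Section E.3).

## 6. Comparison with Subset Selection

Subset selection reports a subset of $[k]$ of fixed size, weighting subsets that contain the user's symbol by $\lambda$. On large alphabets its best noise level is $H(1)=1/\sinh(\varepsilon/2)$.

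**Proposition 6.** *Under subset selection with any subset size and any estimator, the lower bound of Theorem 4 holds with $H(1)$ in place of $H(0)$, and that of Theorem 5 holds with $H(1)^{u-1}$ in place of $C_u$.*

**Proof.** See Supplementary Section F. ∎

The resulting gaps are as follows.

| $\varepsilon$ | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Factor saved in users under $D_f$: $(H(1)/H(0))^2$ | 1.27 | 1.95 | 3.05 | 4 |
| Ratio of undersampled squared errors: $C_2/H(1)$ | 0.89 | 0.72 | 0.61 | 16/27 |

## 7. Conclusion

On large alphabets, the cost of measuring a set of symbols privately depends on how much probability the set carries. The profile $H$ describes this dependence and determines the minimax risk in both regimes studied here. To first order, neither further rounds nor repeated questions improve on F-RR.

Our results are asymptotic and keep $\varepsilon$ fixed. They leave open the interactive constant when $n$ is proportional to $k^2$. It would also be useful to shorten F-RR's reports, which take $|S|+1$ bits.

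# Supplementary Material

We ignore rounding when dividing users among rounds.

## A. Proof of Proposition 1

Write $I=I(q)$ and $\iota=\sqrt I$, and put
$$b_1=\lambda-1,\qquad b_0=b_1/\lambda,\qquad d=b_0/c_0,\qquad\kappa=b_1-2\iota\sqrt{c_1}.$$
Note that $c_1+\lambda c_0=\lambda+1$ and $\lambda^2c_0\ge\lambda\ge c_1$.

In the first case of (2), $2\iota(\sqrt{c_0}+\sqrt{c_1})=b_0+b_1$. Hence
$$\kappa+b_0=2\iota\sqrt{c_0},\qquad\kappa=b_0\frac{\lambda\sqrt{c_0}-\sqrt{c_1}}{\sqrt{c_0}+\sqrt{c_1}}\ge0.$$
Here $\iota\sqrt{c_0}\le b_0$ is equivalent to $(\lambda-1)^2c_0\le4c_1$, which is equivalent to the case condition. So $D_0=-\iota/\sqrt{c_0}\ge-d$.

In the second case,
$$\kappa=\iota\big(\sqrt{\lambda+1}-\sqrt{c_1}\big)=I/d>0.$$
Here $\iota\sqrt{c_0}>b_0$ is equivalent to $\lambda(\sqrt{\lambda+1}-\sqrt{c_1})>\sqrt{\lambda+1}+\sqrt{c_1}$, which is again equivalent to the case condition. So $D_0=-d$ and $I>c_0d^2$.

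On the boundary between the cases, both formulas give $\iota=b_0/\sqrt{c_0}$, so $H$ is continuous. Both have positive derivative for $q<1$, the first because $\lambda^2c_0>c_1$.

To prove (3), drop the normalization, put $z=qm+(1-q)v$, and consider
$$\Psi=\frac{(m-a)(\lambda a-m)}z-Iz-\kappa(m-v).$$
This is convex in $v$ and homogeneous of degree one in $(a,m,v)$. It therefore suffices to show $\Psi\le0$ when $v\in\{a,\lambda a\}$ and $z=1$. With $D=m-v$, we then have $m=1+(1-q)D$ and $v=1-qD$.

If $v=a$, the constraints read $0\le D\le b_1/c_1$, and
$$-\Psi=I+\kappa D-D(b_1-c_1D)=(\iota-\sqrt{c_1}D)^2.$$
This vanishes at $D_1$, which is feasible because $\kappa\ge0$.

If $v=\lambda a$, put $E=-D$. The constraints read $0\le E\le d$, and
$$-\Psi=I-\kappa E-E(b_0-c_0E).$$
This equals $(\iota-\sqrt{c_0}E)^2$ in the first case and $(d-E)(I/d-c_0E)$ in the second. In each case it is nonnegative on $[0,d]$ and vanishes at $E=-D_0$. ∎

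## B. Proof of Proposition 2

Under $\nu$, given branch $i$, the variable $a_i\lambda^{y_x}$ has mean $m_i$. By Proposition 1, its variance is
$$W_i=(m_i-a_i)(\lambda a_i-m_i)=I+\kappa D_i.$$
Since $\sum_i\omega_im_i=\sum_i\omega_iv_i=1$, each $Q(\cdot\mid x)$ is a probability distribution. All densities with respect to $\nu$ lie in $\{a_i,\lambda a_i\}$, which gives privacy. Also $a_i\le1$, so $|g_x|\le\lambda/I(1)$.

On an input other than $x$, the law of $y_x$ given the branch is the same as under $\nu$, so $g_x$ has mean zero. On input $x$, its mean is $\sum_i\omega_iW_i/I=1$. Thus $\mathbb E_pg_x=p_x$.

Under $p$, branch $i$ has probability $\omega_i(1+(p(S)-q)D_i)$. Therefore
$$I^2\,\mathbb E_pg_x^2=\sum_i\omega_i\big(1+(p(S)-q)D_i\big)(I+\kappa D_i)+O(p_x).$$
Expanding gives the claim with $\kappa'=\kappa\sum_i\omega_iD_i^2/I^2$. ∎

## C. Proof of Proposition 3

The vector $w'=(p-qw)/(1-q)$ is a distribution. For user $j$, set $a=\min_xr_j(x)$, $m=r_j(w)$ and $v=r_j(w')$. These meet the constraints of Proposition 1, and $m-v=(m-1)/(1-q)$.

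A variable in $[a,\lambda a]$ with mean $m$ has variance at most $(m-a)(\lambda a-m)$. So (3) gives
$$\sum_xw_x\big(r_j(x)-r_j(w)\big)^2\le I(q)+\frac\kappa{1-q}\big(r_j(w)-1\big).$$
Average over $j$ and use $w\le\mu/c$:
$$\operatorname{spr}(w)-I(q)\le\frac\kappa{c(1-q)}\sum_x\mu_x\Big|\frac1n\sum_jr_j(e_x-p)\Big|.$$
The right side does not depend on $w$, and (1) bounds its expectation. ∎

## D. Proof of Theorem 4

### D.1 Upper bound

Fix a small $\eta>0$, put $\alpha=\eta/(2C_f)$, and let $M$ be a large constant.

**A scalar rule.** We claim there is a continuous $\delta:\mathbb R\to[\alpha,2M]$ with
$$\sup_{0\le t\le2M}\mathbb E\,\ell(t,\delta(t+Z))\le B_f+\eta.\tag{4}$$

For $t\le2M$, clipping an estimate to $[\alpha,2M]$ increases its loss by at most $C_f\alpha=\eta/2$. The measurable rules with values in this interval form a convex, weakly compact subset of $L^2(N(0,1))$. On this set the risk is convex and norm-continuous, uniformly in $t\le2M$, and hence weakly lower semicontinuous.

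Fan's (1953) theorem allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the objective is convex and lower semicontinuous in the first variable and concave in the second. Applied to rules and finitely supported priors, it gives a rule with risk at most $B_f+\eta/2$ on $(0,2M]$, and at $t=0$ by continuity. A continuous approximation in $L^2$ gives (4).

**The protocol.** Put $\sigma=H(0)/\sqrt{(1-\eta)n}$.

1. The first $\eta n$ users run F-RR$([k],1)$, giving empirical estimates $\tilde p_x$. Let $S=\{x:\tilde p_x\le M\sigma\}$.
2. The other users run F-RR$(S,0)$, giving empirical estimates $p_x^*$.

Set $a_x=\sigma\delta(p_x^*/\sigma)$ for $x\in S$ and $a_x=\tilde p_x$ otherwise. Output $\hat p=a/N$, where $N=\sum_xa_x$.

**Analysis.** All bounds below are uniform in $p$. The error $\Delta_x=|\tilde p_x-p_x|$ comes from an average of bounded independent variables. Each of its $L^r$ norms is therefore $O(\sigma)$, with a constant independent of $M$.

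For $x\in S$ we have $p_x\le M\sigma+\Delta_x$. Hence $\mathbb E\,p(S)=O(k\sigma)\to0$. It also follows that $a_x-p_x=O(\sigma)$ and $N-1=O(k\sigma)$ in every $L^r$.

Admissibility gives
$$\ell(p_x,\hat p_x)\le2C_fN\frac{(p_x-a_x)^2}{a_x}+2C_f(N-1)^2\hat p_x.\tag{5}$$
The last terms contribute $O(k^2\sigma^2)=o(k\sigma)$ in total. For the rest there are three cases, in which $C_\eta$ does not depend on $M$.

- If $x\notin S$, the first term of (5) is at most $2C_fN\Delta_x^2/(M\sigma)$. Its expected contribution is at most $C_\eta\sigma/M$.
- If $x\in S$ and $p_x>2M\sigma$, then $a_x<p_x\le2\Delta_x$ and $\Delta_x>M\sigma$. The first term is at most $8C_fN\Delta_x^3/(\alpha M\sigma^2)$, which also contributes at most $C_\eta\sigma/M$.
- If $x\in S$ and $p_x\le2M\sigma$, the first term is $O(N\sigma)$. Since $N\to1$ in $L^2$ and $\ell$ is uniformly continuous on compact subsets of $[0,\infty)\times(0,\infty)$, replacing $\hat p_x$ by $a_x$ costs a further $o(\sigma)$.

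In the third case, condition on a first round with $p(S)=o(1)$, which has probability $1-o(1)$. By Proposition 2 and the Lindeberg theorem, $(p_x^*-p_x)/\sigma$ converges in law to $N(0,1)$, uniformly in $x$. The function $\ell(t,\delta(t+z))$ is bounded and jointly continuous for $t\le2M$. By (4), this case contributes at most $\sigma(B_f+\eta+o(1))$.

The risk is thus at most $k\sigma(B_f+\eta+2C_\eta/M+o(1))$. Let $M\to\infty$ and then $\eta\to0$.

### D.2 Lower bound

Now put $\sigma=H(0)/\sqrt n$. Fix a finitely supported $\pi$ and an interval $[t_-,t_+]\subset(0,\infty)$ containing its support in the interior. For small $\gamma>0$, set
$$g=\lceil\gamma^{-3}\rceil,\qquad N=\lceil\gamma^{-5/2}\rceil,\qquad V=\Big(\frac N{N-1}\Big)^2+\frac1{(N-1)\gamma^2}+\gamma.$$
Then $N/g\to0$ and $V\to1$ as $\gamma\to0$. We let $n,k\to\infty$ first, and write $o_\gamma(1)$ for quantities that vanish as $\gamma\to0$.

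**Step 1: the prior.** Set aside between $\sqrt k$ and $\sqrt k+g$ symbols, with uniform distribution $w_0$, so that the rest split into groups of size $g$. For each grouped symbol, independently draw $\theta_x=T_x+\gamma Z_x$, with $T_x\sim\pi$ and $Z_x$ standard normal, conditioned on $\theta_x\in[t_-,t_+]$. Put $p_x=\sigma\theta_x$ and distribute the remaining mass according to $w_0$. This is possible because $k\sigma\to0$.

The loss at $x$ is $\sigma\ell(\theta_x,\hat p_x/\sigma)$. Clipping $\hat p_x/\sigma$ to $[t_-,t_+]$ can only reduce it, so we may treat $\ell$ as bounded and uniformly continuous.

Fix a group $G$ and reveal all coordinates outside it. It suffices to show that the Bayes risk for $\theta_x$, averaged over $x\in G$, has limit inferior at least $b(\pi)-o_\gamma(1)$. We prove this along an arbitrary sequence of protocols, groups and revealed values, which makes the bound uniform in them.

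**Step 2: a quadratic likelihood.** Take as base the distribution $p^0$ obtained by setting the coordinates in $G$ to zero and moving their mass to $w_0$. From now on $\theta\in\mathbb R^G$. Define
$$\xi_{j,\tau}=\sigma\big(r_{j,\tau}(e_x-w_0)\big)_{x\in G},\qquad X_\tau=\sum_j\xi_{j,\tau},\qquad\hat J_\tau=\sum_j\xi_{j,\tau}\xi_{j,\tau}^\top.$$
Then $|\xi_{j,\tau}|=O(\sigma)$ and $\hat J_\tau=O(1)$. By (1), the martingale $X_\tau$ is bounded in $L^2$.

The likelihood ratio is $L_\tau(\theta)=\prod_j(1+\theta^\top\xi_{j,\tau})$. Since one factor moves at a time, this is a mean-one martingale for every $\theta\in\mathbb R^G$, including vectors with negative entries. For $|z|\le1/4$ we have $(1+z)^2\le(1+2z)e^{2z^2}$. So for bounded $\theta$ and large $n$,
$$L_\tau(\theta)^2\le C\,L_\tau(2\theta).\tag{6}$$
Thus $L(\theta)$ has bounded second moment at every stopping time. In particular, events of vanishing probability under $p^0$ have vanishing probability under the prior.

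Let $J_\tau$ be the predictable quadratic variation of $X_\tau$. It increases in the semidefinite order and is known at step $\tau-1$. The difference $\hat J_\tau-J_\tau$ is a martingale, and
$$|\hat J_\tau-\hat J_{\tau-1}|\le C\sigma|X_\tau-X_{\tau-1}|.$$
Hence $\mathbb E|\hat J_\rho-J_\rho|^2=O(\sigma^2)$ at every stopping time $\rho$. Taylor expansion now gives, uniformly for bounded $\theta$,
$$\log L_\rho(\theta)=\theta^\top X_\rho-\tfrac12\theta^\top J_\rho\theta+o_P(1).\tag{7}$$

**Step 3: few coordinates receive much information.** For $J\succeq0$, define the Schur complement
$$\Gamma_x(J)=\min_{z\in\mathbb R^G:\ z_x=1}\Big\{z^\top Jz+\gamma^{-2}\sum_{x'\ne x}z_{x'}^2\Big\}.$$
It is continuous and increasing in $J$.

Let $A\subseteq G$ have $N$ elements, with uniform distribution $w_A$. For $x\in A$, use $z=\frac N{N-1}(e_x-w_A)$. Its entries sum to zero, so at the last step $z^\top\hat Jz=\|z\|^2/I(0)$. Consequently, at the last step,
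$$\frac1N\sum_{x\in A}\Gamma_x(J)\le\Big(\frac N{N-1}\Big)^2\frac{\operatorname{spr}(w_A)}{I(0)}+\frac1{(N-1)\gamma^2}+o_P(1).$$
By Proposition 3 with $q=0$ and $\mu=w_A$, the right side is at most $V$ with probability tending to one. There are boundedly many sets $A$. So, with probability tending to one, fewer than $N$ coordinates end with $\Gamma_x(J)>V$. By (6), the same holds under the prior.

Let $\rho_x$ be the last step at which $\Gamma_x(J_\tau)\le V$. It is a stopping time, because $J_\tau$ is predictable and increasing. An estimator of $\theta_x$ can be reproduced from the transcript up to $\rho_x$ whenever $\rho_x$ is the final step. Stopping at $\rho_x$ therefore raises the average Bayes risk by at most $O(N/g)+o(1)$.

**Step 4: the limit experiment.** Fix $x$. Along a subsequence, $(X_{\rho_x},J_{\rho_x})$ converges in law to a pair $(X,J)$ with $\Gamma_x(J)\le V$. By (6) and (7),
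$$\mathbb E\exp\big(\theta^\top X-\tfrac12\theta^\top J\theta\big)=1\qquad\text{for all }\theta\in\mathbb R^G.\tag{8}$$
These densities define an experiment with observation $(X,J)$.

Let $\Pi$ be the prior on $\theta$. The Bayes risk of the stopped experiment is
$$\mathbb E_{p^0}\inf_{a\in[t_-,t_+]}\int\ell(\theta_x,a)L_{\rho_x}(\theta)\,\Pi(d\theta).$$
By (7), continuous mapping and Fatou's lemma, its limit inferior is at least the Bayes risk in the limit experiment.

In the limit experiment, remove the conditioning on $[t_-,t_+]$ and replace the loss by $\ell(T_x,a)$. This changes the Bayes risk by $o_\gamma(1)$. Indeed, the conditioning discards probability at most $2ge^{-c/\gamma^2}$ for some $c>0$, and $\ell$ is bounded and uniformly continuous on $[t_-,t_+]^2$.

**Step 5: comparison with one Gaussian observation.** Reveal $T_{x'}$ for $x'\ne x$, and integrate the density in (8) over $\theta_{x'}\sim N(T_{x'},\gamma^2)$. By completing the square, the likelihood ratio of $\theta_x=t$ to $\theta_x=0$ is
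$$\exp\big(t\tilde X-\tfrac12t^2\Gamma\big),\qquad\Gamma=\Gamma_x(J),$$
for a statistic $\tilde X$ that does not depend on $t$.

Give the estimator a further observation $X'$ with conditional law $N(t(V-\Gamma),V-\Gamma)$. The likelihood ratio becomes $\exp(tW-t^2V/2)$, where $W=\tilde X+X'$. So $W$ is sufficient. This ratio has mean one for every real $t$, which forces $W\sim N(0,V)$ at $t=0$. Hence $W\sim N(tV,V)$ in general.

The experiment for $T_x$ is now equivalent to observing $T_x+N(0,\gamma^2+1/V)$. Its Bayes risk is $b(\pi)+o_\gamma(1)$, since the loss is bounded and the noise converges to $N(0,1)$ in total variation.

Sum over the groups, let $\gamma\to0$, and take the supremum over $\pi$. This gives $R_{D_f}\ge(B_f-o(1))k\sigma$. ∎

## E. Proof of Theorem 5

Put $L=\log(k/\sqrt n)$ and $h=\sqrt{2L/n}$. The hypotheses give $L\to\infty$, $h\to0$ and $kh\to\infty$.

### E.1 Upper bound

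Fix $\eta\le1/10$ with $1/\eta$ an integer, and let $M$ be a large constant depending on $\eta$. Extend $H$ by $H(q)=H(1)$ for $q>1$.

**Round 1.** The first $\eta n$ users run F-RR$([k],1)$, giving estimates $\tilde p_x$. Call $x$ *large* if $\tilde p_x>Mh$.

Give every other symbol the level $\eta\lfloor\max(\tilde p_x,0)/(\eta h)\rfloor$ and an independent uniform label in $\{1,\dots,1/\eta\}$. Each pair of a level and a label defines a cell, and there are boundedly many cells. Order them so that their levels satisfy $l_1\ge l_2\ge\cdots$. Let $S_i$ be the union of the first $i$ cells.

**Round 2.** Divide $\eta n$ users evenly among the sets $S_i$. Each reports membership in her assigned set through Warner's mechanism. Add $\eta$ to the unbiased estimate of $p(S_i)$ and clip to $[0,1]$, obtaining $q_i$. By Hoeffding's inequality, except with probability $O(e^{-cn})$,
$$p(S_i)\le q_i\le p(S_i)+2\eta\qquad\text{for all }i.\tag{9}$$
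Take the largest $i$ with
$$l_i\ge(1+3\eta)H(q_i)+2\eta,\tag{10}$$
and put $(S,q)=(S_i,q_i)$. If there is none, put $(S,q)=(\emptyset,0)$.

**Round 3.** The remaining users run F-RR$(S,q)$, giving estimates $p_x^*$. *Declare* $x$ if it is large, or if $x\in S$ and $p_x^*>(1+3\eta)H(q)h$. Let $a_x=\tilde p_x$ for declared symbols and $a_x=0$ otherwise. Output the Euclidean projection of $a$ onto $\mathbb S^k$, as in the projected decoder of Kairouz, Bonawitz and Ramage.

Write $\Delta_x=|\tilde p_x-p_x|$. Every $L^r$ norm of $\Delta_x$ is $O(n^{-1/2})$.

**Declared symbols.** At most $O(1/h)$ symbols have $p_x>\eta H(0)h$. Their total $\mathbb E\Delta_x^u$ is $O(n^{-u/2}/h)=o(h^{u-1})$.

Consider any other symbol. If $M$ is big enough, Hoeffding's inequality shows that it is large with probability at most $e^{-2L}$. On (9), Proposition 2 and Bernstein's inequality bound its probability of being declared in Round 3 by
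$$\exp\big(-(1-o(1))(1+2\eta)^2(1-2\eta)L\big)\le e^{-(1+\eta)L}.$$
Since $L=o(n)$, its overall probability of being declared is $O(e^{-(1+\eta)L})$. By Hölder's inequality, all such symbols together contribute
$$O(kn^{-u/2}e^{-L})=O(n^{-(u-1)/2})=o(h^{u-1}).$$
Thus
$$\mathbb E\sum_{x\text{ declared}}\Delta_x^u=o(h^{u-1}).\tag{11}$$

**Undeclared symbols.** An undeclared symbol with $p_x>2Mh$ has $p_x\le2\Delta_x$. There are $O(1/h)$ symbols with $p_x>2Mh$, so these contribute $o(h^{u-1})$.

For the others, $p_x^u\le(2Mh)^{u-1}p_x$. We may therefore ignore events of probability $o(1)$ and sets of symbols of expected mass $o(1)$.

Call $x$ *regular* if $\Delta_x\le\eta h$. By Chebyshev's inequality, irregular symbols have expected mass $O(1/L)$. By (10), a regular symbol in $S$ has probability at least $\eta h$ above the Round 3 threshold. It is missed with probability $O(1/L)$.

There remain the regular symbols that are neither large nor in $S$. Regular symbols that are not large have $p_x=O(h)$. So, given Round 1, the mass they place on any one label has mean at most $\eta$ and variance $o(1)$. With probability $1-o(1)$, every cell therefore has mass at most $2\eta$.

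The first cell outside $S$, if there is one, violates (10). By (9), its $q_i$ is at most $p(S)+4\eta$. Every remaining symbol thus satisfies
$$p_x/h\le(1+3\eta)H(p(S)+4\eta)+4\eta.$$
Their mass is at most $1-p(S)$, so their loss is at most
$$h^{u-1}\max_{0\le z\le1}(1-z)\big((1+3\eta)H(z+4\eta)+4\eta\big)^{u-1}.$$
The maximum tends to $C_u$ as $\eta\to0$.

**Projection.** The Euclidean projection has the form $\hat p_x=(a_x-\vartheta)_+$ for a scalar $\vartheta$. By the Karush–Kuhn–Tucker conditions, it is also a nearest point of $\mathbb S^k$ to $a$ in $\ell_u$.

Compare it with the distribution that keeps $p$ on the declared symbols and spreads the remaining mass uniformly over $[k]$. By (11),
$$\mathbb E\|\hat p-a\|_u^u=o(h^{u-1})+O(k^{1-u})=o(h^{u-1}).$$
Minkowski's inequality shows that projection preserves the leading term.

### E.2 Lower bound

Fix $q\in(0,1)$ and $\eta\in(0,1/2)$. Put
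$$s=\Big\lceil\frac1{(1-\eta)H(q)h}\Big\rceil,\qquad K=\lfloor k/s\rfloor.$$
Then $s\to\infty$, eventually $K\ge e^L$, and
$$\frac n{2s^2}=(1+o(1))\frac{(1-\eta)^2L}{I(q)}.\tag{12}$$
Take $s$ disjoint blocks of $K$ symbols. Choose $V_b$ independently and uniformly in each block $b$, and let $p=\frac1s\sum_be_{V_b}$.

Given an estimator, let the *list* of a block consist of its symbols with $\hat p_x\ge\eta/s$. Call block $b$ *found* if its list contains $V_b$ and has at most $1+\eta^{-u}$ elements. A block that is not found has loss at least $(1-\eta)^us^{-u}$, because it either underestimates $V_b$ or overestimates more than $\eta^{-u}$ absent symbols.

Let $A$ be the set of found blocks. We will show that
$$\mathbb P(|A|\ge qs)\to0.\tag{13}$$
This gives risk at least $(1-o(1))(1-q)(1-\eta)^us^{1-u}$. Letting $\eta\to0$ and optimizing over $q$ then proves the lower bound.

Choose a constant $g$ such that a Binomial$(g,q)$ variable is at least $4/\eta$ with probability at least $1/2$. Draw blocks $b,b_1,\dots,b_g$ uniformly and independently of each other and of everything else. For nonempty $U\subseteq[g]$, set
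$$z_U=\frac1{|U|}\sum_{i\in U}e_{V_{b_i}}-e_{V_b}.$$
Use $p$ as the base of the seminorm. Let $\mathcal E$ be the event that $b\in A$ and $\|z_U\|^2<(1+\eta)I(q)$ for some nonempty $U$.

**Step 1: $\mathbb P(\mathcal E)\to0$.** With probability $1-o(1)$, the block $b$ differs from all the $b_i$. Condition on such a choice and fix $U$. Then $p^U=p+z_U/s$ is a distribution that does not depend on $V_b$.

By (1) and Taylor expansion,
$$\Lambda_U:=\log\frac{d\mathbb P_p}{d\mathbb P_{p^U}}=-\sum_j\log\Big(1+\frac{r_j(z_U)}s\Big)=\frac n{2s^2}\|z_U\|^2+O_P(\sqrt L)+O(L/s).$$
Under $p^U$, the transcript is independent of $V_b$. Changing measure therefore gives
$$\mathbb P\big(b\in A,\ \Lambda_U\le(1-\eta)L\big)\le e^{(1-\eta)L}\,\frac{1+\eta^{-u}}K\to0.$$
By (12), outside an event of probability $o(1)$, the condition $b\in A$ implies
$$\|z_U\|^2\ge\frac{I(q)}{1-\eta}-o(1)\ge(1+\eta)I(q).$$
A union bound over the fewer than $2^g$ sets $U$ completes the step.

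**Step 2: many found blocks make $\mathcal E$ likely.** Suppose $|A|\ge qs$, and let $w$ be uniform on the symbols $V_{b'}$ with $b'\in A$. Then $qw\le p$. Proposition 3 with $\mu=p$ and $c=q$ gives $\operatorname{spr}(w)\le(1+\eta/5)I(q)$, outside an event of probability $o(1)$.

Condition on $p$ and a transcript with these two properties. Take $U=\{i:b_i\in A\}$. With probability at least $q/2$, we have $b\in A$ and $|U|\ge4/\eta$.

Given this and $U$, the symbols $V_b$ and $V_{b_i}$, $i\in U$, are independent draws from $w$. Hence
$$\mathbb E\|z_U\|^2=\Big(1+\frac1{|U|}\Big)\operatorname{spr}(w)\le(1+\eta/2)I(q).$$
By Markov's inequality, $\|z_U\|^2<(1+\eta)I(q)$ with conditional probability at least $\eta/4$. Therefore
$$\mathbb P(\mathcal E)\ge\frac{q\eta}8\big(\mathbb P(|A|\ge qs)-o(1)\big).$$
Together with Step 1, this proves (13). ∎

### E.3 The maximizer for squared error

Let $H_1$ and $H_2$ be the two expressions in (2). Both are concave in $q$, so each $(1-q)H_i(q)$ is log-concave. It is maximized at zero exactly when $H_i'(0)\le H_i(0)$.

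If $\lambda\le3$, then $H=H_1$ and $H'(0)/H(0)=(\lambda-1)^2/(4\lambda)<1$.

If $\lambda>3$, then $H=H_2$ near zero. Moreover, $H_1\le H_2$ everywhere, since this is equivalent to the Cauchy–Schwarz bound
$$(\lambda-1)\sqrt{c_1}+2\sqrt\lambda\sqrt{\lambda+1-c_1}\le(\lambda+1)^{3/2}.$$
So the maximum is at zero exactly when $\lambda-1\le2(1+\sqrt{\lambda+1})$, that is, when $\lambda\le5+2\sqrt5$.

## F. Proof of Proposition 6

The value $I(q)$ enters Sections D.2 and E.2 only through Proposition 3, where an error of $o(1)$ suffices. Every base distribution used there has $\max_xp_x\to0$. It is therefore enough to prove Proposition 3 for subset selection and such $p$, with $I(1)$ in place of $I(q)$ and error $o(1)$.

Let the reported set $Y$ have size $\beta k$. Relative to a uniform set of that size, its density under $p$ is
$$\frac{1+(\lambda-1)p(Y)}{1+(\lambda-1)\beta}.$$
For a uniform set, $p(Y)$ has mean $\beta$ and variance at most $\max_xp_x$. So, uniformly in $x\ne x'$,
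$$\mathbb E_p\|e_x-e_{x'}\|^2=\frac{2(\lambda-1)^2\beta(1-\beta)}{(1-\beta+\lambda\beta)^2}+o(1)\le\frac{(\lambda-1)^2}{2\lambda}+o(1)=2I(1)+o(1).$$
The variance of $\|e_x-e_{x'}\|^2$ is $O(1/n)$, since the reports are independent.

Finally, $\operatorname{spr}(w)=\frac12\sum_{x,x'}w_xw_{x'}\|e_x-e_{x'}\|^2$. For all $w\le\mu/c$, this gives
$$\operatorname{spr}(w)-I(1)\le\frac1{2c^2}\sum_{x,x'}\mu_x\mu_{x'}\big(\|e_x-e_{x'}\|^2-2I(1)\big)_+.$$
The right side does not depend on $w$ and has expectation $o(1)$. ∎
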